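\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}

\title{\bf Short Convergence Proofs for Velocity-free Nash Equilibrium Seeking in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the observer-based and filter-based strategies by which Ye, Yin and Yin steer double-integrator players to a Nash equilibrium without measuring velocities. As in their work, the pseudo-gradient of the game is $m$-strongly monotone and $h$-Lipschitz. A linear change of variables cancels the damping term of either strategy. One Lyapunov identity then gives exponential convergence whenever the control gain satisfies $k_1>h^2/m$ and, for the filter, the cut-off frequency exceeds $k_1$. Over a fixed, undirected and connected network, the same variables give convergence under a scalar small-gain condition. These conditions admit every choice of gains allowed by the four original theorems. A two-player example shows that, for the observer, the threshold $h^2/m$ cannot in general be lowered by more than $m$.
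\end{abstract}

\section{Introduction}

Nash equilibrium seeking for players with second-order dynamics requires the players to reach the equilibrium and also to come to rest there. In \cite{RP} and \cite{BG}, this was achieved by feeding back a predicted position, formed from the position and the measured velocity. In \cite{YYY}, Ye, Yin and Yin replaced the measured velocity by the output of an observer or of a high-pass filter. They proved convergence for both strategies (their Theorems 1 and 2) and, using the consensus protocol of \cite{YH}, for the distributed versions (their Theorems 3 and 4).\footnote{A journal version appeared as \cite{YYYj}. All theorem numbers and comparisons here refer to the preprint \cite{YYY}; the proofs in \cite{YYYj} were not consulted.} In \cite{DL}, different state-feedback and output-feedback controllers were developed for high-order nonlinear players.

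The proofs in \cite{YYY} differentiate $v+\cP(x)$, the sum of the velocity and the pseudo-gradient. This brings in the Jacobian of $\cP$. The resulting cross terms are absorbed by Young inequalities with up to three adjustable parameters, or by nested eigenvalue bounds. The observer further requires a matrix Lyapunov equation and an input-to-state stability theorem. The present paper shows that a \emph{linear} change of variables makes these steps unnecessary. Its contributions, all under the assumptions of \cite{YYY}, are the following.
\begin{enumerate}
\item The two main theorems of \cite{YYY} are derived in a few lines from one identity, in which $\cP$ is never differentiated. The key to the filter is the variable $v/k_1-y/k_2$, whose derivative does not contain the filter output $y$.
\item The two distributed theorems are derived from one small-gain lemma, which is proved here from the Cauchy--Schwarz inequality.
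\item The gain conditions have no auxiliary parameters. Remarks \ref{r1}--\ref{r4} verify that they follow from the conditions of \cite{YYY}, so all four theorems are recovered at full strength.
\end{enumerate}

Several ingredients are known. With exact velocities, the closed loop is $\ddot x+k_1\dot x+k_1\cP(x)=0$. For this equation, $k_1>h^2/m$ is the damping condition of Attouch and Maing\'e \cite{AM} for cocoercive operators. The function $V$ below, taken with $w=v/k_1$, is a multiple of their Lyapunov function at the borderline value of its parameter. Exponential rates for related strongly monotone systems were obtained in \cite{BC}. The use of a predicted position comes from \cite{RP,BG}, although here it enters only the analysis. Adding the energy of a filter to cancel a cross term is familiar from robot control \cite{BN}. The small-gain method goes back to Zames \cite{Z}, and a small-gain condition with the same factor $1+h/m$ as ours was recently obtained in \cite{W} for a different, full-state controller.

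Section \ref{s2} states the problem, Section \ref{s3} proves the main results, and Section \ref{s4} treats networks. An example and conclusions follow in Sections \ref{s5} and \ref{s6}.

\section{Problem Formulation}\label{s2}

\begin{Problem}
Each of $N$ players has an action $x_i\in\R$ and a cost $f_i(x)$, where $x=[x_1,\dots,x_N]^T$ evolves by
\begin{equation}\label{plant}
\dot x=v,\qquad \dot v=u.
\end{equation}
Without measuring $v$, choose $u$ so that $x(t)\to x^*$ and $v(t)\to0$ from every initial state. Here $x^*$ is the Nash equilibrium, the profile at which no player can lower its cost by changing only its own action.
\end{Problem}

Let $\cP=[\partial f_1/\partial x_1,\dots,\partial f_N/\partial x_N]^T$ be the pseudo-gradient and $H$ its Jacobian. The Euclidean norm and the induced matrix norm are written $|\cdot|$. The assumptions are those of \cite{YYY}.

\begin{Assumption}\label{a1}
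Every $f_i$ is of class $C^2$.
\end{Assumption}
\begin{Assumption}\label{a2}
For some $m>0$ and all $x,x'\in\R^N$, $(x-x')^T(\cP(x)-\cP(x'))\ge m|x-x'|^2$.
\end{Assumption}
\begin{Assumption}\label{a3}
The number $h=\sup_x|H(x)|$ is finite.
\end{Assumption}

Thus $\cP$ is $h$-Lipschitz, and all closed loops below have solutions on $[0,\infty)$. The map $x\mapsto x-(m/h^2)\cP(x)$ is a contraction, so $\cP$ has exactly one zero. This zero is the unique Nash equilibrium because $f_i$ is convex in $x_i$. We translate coordinates so that $x^*=0$. Then
\begin{equation}\label{sector}
x^T\cP(x)\ge m|x|^2,\qquad |\cP(x)|\le h|x|.
\end{equation}

Let $l_i$ be a Lipschitz constant of $\cP_i=\partial f_i/\partial x_i$, and put $l=\max_i l_i$, $L=\sqrt N\,l$ and $c=hL+1$. Every row of $H$ has norm at most $l$, so
\begin{equation}\label{const}
m\le h\le L,\qquad c^2\ge4hL\ge4h^2 .
\end{equation}
The constant $c$ is needed only to quote the gain conditions of \cite{YYY}. All gains are positive.

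\section{Main Results}\label{s3}

For each strategy we shall find a linear combination $w$ of the states such that
\begin{equation}\label{form}
\dot x=v,\qquad \dot w=-g-v,
\end{equation}
where $g$ equals $\cP(x)$ up to a decaying error. The point $x+w$ then has derivative $-g$. Hence $V=\frac12|x+w|^2+\frac12|w|^2$ satisfies
\begin{equation}\label{id}
\dot V=-(x+2w)^Tg-w^Tv .
\end{equation}
If $k_1>h^2/m$, then by \eqref{sector} there is a constant $a>0$ such that
\begin{equation}\label{pos}
(x+2w)^T\cP(x)+k_1|w|^2\ \ge\ m|x|^2-2h|x||w|+k_1|w|^2\ \ge\ 2aV,
\end{equation}
because the middle expression is a positive definite form in $(|x|,|w|)$.

\subsection{The observer-based strategy}

The first strategy of \cite{YYY} is $u=-k_1(\cP(x)+\bar v)$, where
\begin{equation}\label{obs}
\dot{\bar x}=-k_2(\bar x-x)+\bar v,\qquad \dot{\bar v}=-k_3(\bar x-x)+u .
\end{equation}

\begin{Theorem}\label{t1}
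Let Assumptions \ref{a1}--\ref{a3} hold and let $k_1>h^2/m$. Under the observer-based strategy, $x\to x^*$ and $v\to0$ exponentially from every initial state.
\end{Theorem}
\begin{proof}
Whatever $u$ is, \eqref{plant} and \eqref{obs} show that $\tilde v=\bar v-v$ solves $\ddot{\tilde v}+k_2\dot{\tilde v}+k_3\tilde v=0$. So $\tilde v$ decays exponentially. Equation \eqref{form} holds with $w=v/k_1$ and $g=\cP(x)+\tilde v$. Since $w^Tv=k_1|w|^2$ and $|x+2w|\le2\sqrt V$, \eqref{id} and \eqref{pos} give
\[
\dot V\le-2aV+2\sqrt V\,|\tilde v|\le-aV+|\tilde v|^2/a .
\]
Multiplying by $e^{at}$ and integrating shows that $V$ decays exponentially, and hence so do $x$ and $v$.
\end{proof}

\begin{Remark}\label{r1}
Theorem 1 of \cite{YYY} assumes $k_1>\frac{2\epsilon_2}{2\epsilon_2-1}\bigl(h+\frac{c}{2\epsilon_1}\bigr)$ with $0<\epsilon_1<2m/c$ and $\epsilon_2>1/2$. This forces $k_1>c^2/(4m)\ge h^2/m$, so that theorem is contained in Theorem \ref{t1}.
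\end{Remark}

\subsection{The filter-based strategy}

The second strategy of \cite{YYY} is $u=-k_1(\cP(x)+y)$, where
\begin{equation}\label{fil}
y=k_2x-\hat x,\qquad \dot{\hat x}=-k_2\hat x+k_2^2x .
\end{equation}

\begin{Theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a3} hold and let $k_2>k_1>h^2/m$. Under the filter-based strategy, $x\to x^*$ and $v\to0$ exponentially from every initial state.
\end{Theorem}
\begin{proof}
Put $q=y/k_2$ and $w=v/k_1-q$. By \eqref{fil}, $\dot q=v-y$. Hence $y$ cancels in $\dot w$, and \eqref{form} holds with $g=\cP(x)$. Since $v=k_1(w+q)$ and $\dot q=k_1w-(k_2-k_1)q$,
\begin{equation}\label{fid}
w^Tv=k_1|w|^2+(k_2-k_1)|q|^2+\frac{d}{dt}\frac{|q|^2}{2}.
\end{equation}
Now \eqref{id} and \eqref{pos} give
\[
\frac{d}{dt}\Bigl(V+\frac{|q|^2}{2}\Bigr)\le-2aV-(k_2-k_1)|q|^2 .
\]
Thus $x$, $w$, $q$ and $v=k_1(w+q)$ decay exponentially.
\end{proof}

\begin{Remark}\label{r2}
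Theorem 2 of \cite{YYY} assumes $k_2>k_1>h+\epsilon c/2$ with $\epsilon>c/(2m)$. Again $k_1>c^2/(4m)\ge h^2/m$, so that theorem is contained in Theorem \ref{t2}.
\end{Remark}

\section{Extensions to Games over Communication Networks}\label{s4}

Now let $N\ge2$ players communicate over a fixed, undirected and connected graph with adjacency matrix $[a_{ij}]$. As in \cite{YH,YYY}, player $i$ keeps an estimate $z_i=[z_{i1},\dots,z_{iN}]^T$ of $x$, updated by
\begin{equation}\label{cons}
\dot z_{ij}=-\kappa\Bigl(\sum_{k=1}^Na_{ik}(z_{ij}-z_{kj})+a_{ij}(z_{ij}-x_j)\Bigr).
\end{equation}
The gain $\kappa$ is called $k_4$ in Theorem 3 of \cite{YYY} and $k_3$ in Theorem 4 there. In the control laws, $\cP(x)$ is replaced by $G(z)=[\cP_1(z_1),\dots,\cP_N(z_N)]^T$. The errors $d_{ij}=z_{ij}-x_j$ satisfy
\begin{equation}\label{d}
\dot d=-\kappa Md-\mathbf 1_N\otimes v,\qquad |G(z)-\cP(x)|\le l|d|,
\end{equation}
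where $M=\mathcal L\otimes I_N+\operatorname{diag}(a_{11},a_{12},\dots,a_{NN})$ and $\mathcal L$ is the graph Laplacian. The matrix $M$ is positive definite: both summands are positive semidefinite, and $d^TMd=0$ forces $d_{ij}$ to be independent of $i$ and to vanish when $i$ is a neighbor of $j$. Put
\[
\mu=\kappa\lambda_{\min}(M),\qquad \delta=L/\mu .
\]

Fix a solution. Write $\|f\|=(\int_0^T|f|^2dt)^{1/2}$, and write $X\preceq Y$ if $X\le Y+C$ with an \emph{additive} constant $C$ independent of $T$. We use the following rule, in which $b>0$ is a constant:
\begin{equation}\label{rule}
U\ge0\ \text{ and }\ \dot U\le-b|f|^2+|f||r|\quad\Longrightarrow\quad b\|f\|\preceq\|r\| .
\end{equation}
Indeed, integration and the Cauchy--Schwarz inequality give $b\|f\|^2\le\|f\|\|r\|+U(0)$, whence $b\|f\|\le\|r\|+\sqrt{bU(0)}$.

\begin{Lemma}\label{loop}
Let Assumptions \ref{a1}--\ref{a3}, \eqref{form} and \eqref{cons} hold, with $g-G(z)$ square integrable on $[0,\infty)$. Suppose that $k_1\|w\|\preceq\|g\|$, that $\|v\|\preceq\gamma\|g\|$ for a constant $\gamma>0$, and that $\dot v$ is a fixed linear combination of $g$, $v$ and $w$. If
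\begin{equation}\label{sg}
\Bigl(1+\frac hm\Bigr)\Bigl(\frac h{k_1}+\gamma\delta\Bigr)<1,
\end{equation}
then $x\to0$ and $v\to0$.
\end{Lemma}
\begin{proof}
Put $p=x+w$ and $e=g-\cP(p)$, so that $\dot p=-\cP(p)-e$. By \eqref{sector} and \eqref{d}, rule \eqref{rule} applies to $U=\frac12|p|^2$ and to $U=\frac12|d|^2$, and gives
\[
m\|p\|\preceq\|e\|,\qquad \mu\|d\|\preceq\sqrt N\|v\| .
\]
Since $|g|\le h|p|+|e|$ and $|e|\le h|w|+l|d|+|g-G(z)|$,
\[
\|g\|\preceq\Bigl(1+\frac hm\Bigr)\|e\|,\qquad
\|e\|\preceq\Bigl(\frac h{k_1}+\gamma\delta\Bigr)\|g\| .
\]
By \eqref{sg}, $\|g\|$ is bounded in $T$. Hence $g$, $e$, $p$, $w$ and $v$ are square integrable, and so are $x=p-w$ and $\dot v$. The function $|x|^2+|v|^2$ is therefore integrable and has an integrable derivative, so it tends to zero.
\end{proof}

\subsection{The distributed observer-based strategy}

Here $u=-k_1(G(z)+\bar v)$, with $\bar v$ given by \eqref{obs} and $z$ by \eqref{cons}.

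\begin{Theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold, let the graph be undirected and connected, and let \eqref{sg} hold with $\gamma=1$. Under this strategy, $x\to x^*$ and $v\to0$ from every initial state.
\end{Theorem}
\begin{proof}
As in Theorem \ref{t1}, \eqref{form} holds with $w=v/k_1$ and $g=G(z)+\tilde v$, where $\tilde v$ decays exponentially. Since $\dot w=-k_1w-g$, rule \eqref{rule} with $U=\frac12|w|^2$ gives $\|v\|=k_1\|w\|\preceq\|g\|$. Also $\dot v=-k_1(g+v)$, so Lemma \ref{loop} applies.
\end{proof}

\begin{Remark}\label{r3}
This contains Theorem 3 of \cite{YYY}. After a factor $2\epsilon_3/(2\epsilon_3-1)>1$ is dropped from the bound on $k_1$, the hypotheses of that theorem say that, for some $\epsilon_1,\epsilon_2>0$,
\[
m>\frac{c\epsilon_1}2+\frac{Nl\epsilon_2}2,\qquad
k_1-h>\frac c{2\epsilon_1}+\frac{\sqrt N+l}2,\qquad
\mu>\frac{\sqrt N}2+\frac{Nl}{2\epsilon_2}+\frac{k_1^2l}2 .
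\]
Add these with weights $1$, $m^2$ and $D^2$, where $D=\sqrt N(L+m)/\mu$. Pairing the eight terms on the right by the inequality of arithmetic and geometric means gives
\[
m+(k_1-h)m^2+\mu D^2>cm+NlD+\sqrt NmD+k_1lmD .
\]
Cancel $\mu D^2=NlD+\sqrt NmD$ and divide by $m$. The result is $k_1m>(L+m)(h+k_1\delta)$, which implies \eqref{sg} with $\gamma=1$ because $L\ge h$.
\end{Remark}

\subsection{The distributed filter-based strategy}

Here $u=-k_1(G(z)+y)$, with $y$ given by \eqref{fil} and $z$ by \eqref{cons}.

\begin{Theorem}\label{t4}
Let Assumptions \ref{a1}--\ref{a3} hold, let the graph be undirected and connected, let $k_2>k_1$, and let \eqref{sg} hold with $\gamma=2$. Under this strategy, $x\to x^*$ and $v\to0$ from every initial state.
\end{Theorem}
\begin{proof}
Take $q$ and $w$ as in Theorem \ref{t2}. Then \eqref{form} holds with $g=G(z)$, and \eqref{fid} is unchanged. So $U=\frac12(|w|^2+|q|^2)$ satisfies $\dot U\le-k_1|w|^2-w^Tg$, and \eqref{rule} gives $k_1\|w\|\preceq\|g\|$. Next, $k_1y=k_2(v-k_1w)$, so
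\[
\dot v=-k_2v+k_1(k_2w-g).
\]
Rule \eqref{rule} with $U=\frac12|v|^2$ gives $\|v\|\preceq k_1\|w\|+(k_1/k_2)\|g\|\preceq2\|g\|$. Lemma \ref{loop} applies.
\end{proof}

\begin{Remark}\label{r4}
This contains Theorem 4 of \cite{YYY}, which assumes $k_2>k_1>h+c^2/(4m)$ and
\[
\mu>\frac{(2k_1l+\sqrt N+Nl)^2}{4\min\{\alpha,k_2-k_1\}},\qquad\text{where}\quad
\alpha=\lambda_{\min}\begin{bmatrix}m&-c/2\\-c/2&k_1-h\end{bmatrix}>0 .
\]
The numerator is at least $4(2k_1l)(Nl)=8k_1L^2$, so $\alpha>2k_1\delta L\ge k_1\delta(L+m)$. Evaluating the quadratic form of the matrix at $[1,m]^T$ gives
\[
2m\alpha\le(1+m^2)\alpha\le m\bigl(k_1m-h(L+m)\bigr).
\]
Hence $k_1m>(L+m)(h+2k_1\delta)$, which implies \eqref{sg} with $\gamma=2$.
\end{Remark}

\begin{Remark}
For every $k_1>h+h^2/m$, condition \eqref{sg} holds once $\kappa$ is large enough. The required $\kappa$ decreases as $k_1$ grows, whereas both bounds in \cite{YYY} grow at least like $k_1^2$.
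\end{Remark}

\section{An Example}\label{s5}

The following game adapts the rotation example of \cite{AM}. For $m,\beta>0$, let
\[
f_1(x)=\frac m2x_1^2+\beta x_1x_2,\qquad f_2(x)=\frac m2x_2^2-\beta x_1x_2 .
\]
Assumptions \ref{a1}--\ref{a3} hold with $h^2=l^2=m^2+\beta^2$. Apply the centralized observer-based strategy with $\bar x(0)=x(0)$ and $\bar v(0)=v(0)$. Then $\tilde v\equiv0$, and $\zeta=x_1+\mathrm{i}x_2$ obeys
\[
\ddot\zeta+k_1\dot\zeta+k_1(m-\mathrm{i}\beta)\zeta=0 .
\]
For $k_1=\beta^2/m=h^2/m-m$, this equation has the periodic solution $\zeta=e^{\mathrm{i}\beta t}$. So for no pair $h>m$ can the threshold of Theorem \ref{t1} be lowered by more than $m$.

For instance, take $m=1$ and $\beta=7$. Convergence fails at $k_1=49$, and Theorem \ref{t1} guarantees it for $k_1>50$. The condition of \cite{YYY} requires $k_1>h+c^2/4\approx1292.7$.

\section{Conclusions}\label{s6}

Under both velocity-free strategies of \cite{YYY}, the point $x+w$ moves along the negative of the gradient signal that is fed back, up to a decaying observer error. For games with a strongly monotone and Lipschitz pseudo-gradient, this reduces the centralized theorems to the positivity of a quadratic form in two variables. It reduces the distributed theorems, on fixed undirected connected graphs, to a product of two gains being less than one. We have not determined the best possible condition on the consensus gain.

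\begin{thebibliography}{99}
\bibitem{RP} A. R. Romano and L. Pavel, ``Dynamic NE seeking for multi-integrator networked agents with disturbance rejection,'' arXiv:1903.02587, 2019.
\bibitem{BG} M. Bianchi and S. Grammatico, ``A continuous-time distributed generalized Nash equilibrium seeking algorithm over networks for double-integrator agents,'' arXiv:1910.11608, 2019.
\bibitem{YYY} M. Ye, J. Yin and L. Yin, ``Nash equilibrium seeking for games in second-order systems without velocity measurement,'' arXiv:2006.09830, 2020.
\bibitem{YH} M. Ye and G. Hu, ``Distributed Nash equilibrium seeking by a consensus based approach,'' \emph{IEEE Transactions on Automatic Control}, vol. 62, no. 9, pp. 4811--4818, 2017.
\bibitem{YYYj} M. Ye, J. Yin and L. Yin, ``Distributed Nash equilibrium seeking for games in second-order systems without velocity measurement,'' \emph{IEEE Transactions on Automatic Control}, pp. 6195--6202, 2022, DOI: 10.1109/TAC.2021.3131553.
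\bibitem{DL} Z. Deng and J. Luo, ``Distributed Nash equilibrium seeking for noncooperative games of high-order nonlinear multi-agent systems over weight-unbalanced digraphs,'' arXiv:2112.08744, 2021.
\bibitem{AM} H. Attouch and P.-E. Maing\'e, ``Asymptotic behavior of second-order dissipative evolution equations combining potential with non-potential effects,'' \emph{ESAIM: Control, Optimisation and Calculus of Variations}, vol. 17, no. 3, pp. 836--857, 2011.
\bibitem{BC} R. I. Bo\c{t} and E. R. Csetnek, ``Convergence rates for forward-backward dynamical systems associated with strongly monotone inclusions,'' arXiv:1504.01863, 2015.
\bibitem{BN} H. Berghuis and H. Nijmeijer, ``Global regulation of robots using only position measurements,'' \emph{Systems \& Control Letters}, vol. 21, no. 4, pp. 289--293, 1993.
\bibitem{Z} G. Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Part I,'' \emph{IEEE Transactions on Automatic Control}, vol. 11, no. 2, pp. 228--238, 1966.
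\bibitem{W} L. Wen, Z. Ren, G. Zeng, L. Wang and A.-G. Wu, ``Nash equilibrium seeking without agent communications,'' arXiv:2612.18109, 2026.
\end{thebibliography}
\end{document}
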